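# MINIMAX DENSITY ESTIMATION USING COPULAS AND LOG-CONCAVE MARGINALS: FROM $n^{-2/5}$ TO $n^{-2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Boonpatcharanon [2019] estimates a density with a parametric copula and log-concave marginals in two stages, and obtains the $L_1$ rate $n^{-2/5}$ under regularity conditions on the copula. This is already the univariate rate. We show that it can nevertheless be improved, and we find the limit. In every dimension $d\ge2$, the smallest minimax $L_1$ risk that a known copula density can give is of exact order $n^{-2/3}$, where the copula may depend on $n$. For $d\ge3$, one fixed copula attains this order up to a factor $\log^3n$. For the Clayton copula with negative parameter and $d\ge3$, we determine the minimax rate up to the same factor, whether the parameter is known or only lies in a compact interval. For instance, if $d=3$ and the parameter is an unknown point of $[-3/7,-1/3]$, the joint density can be estimated at the parametric rate $n^{-1/2}$, up to that factor. In contrast, $n^{-2/5}$ is a minimax lower bound for two-stage estimators, for the bivariate Clayton copula, and for copulas whose conditional distributions vary smoothly.

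## 1 Introduction

### 1.1 Motivation

Copula models are a standard remedy for the curse of dimensionality. We observe $n$ i.i.d. vectors with density

$$f(x)=c(F_1(x_1),\dots,F_d(x_d))\prod_{j=1}^d f_j(x_j),\tag{1.1}$$

where $c$ is a copula density and the marginals $f_j$ are log-concave. Boonpatcharanon [2019] fits each marginal by log-concave maximum likelihood and then fits the copula parameter. Theorem 5.3 of that thesis gives the $L_1$ rate $n^{-2/5}$ in every dimension.

It is tempting to conclude that nothing more can be done. An estimator of $f$ yields an estimator of $f_1$, and $n^{-2/5}$ is the optimal rate for one log-concave density; see Doss and Wellner [2016], Kim and Samworth [2016] and Baraud et al. [2022]. However, the other coordinates also carry information about $f_1$, so the univariate lower bound does not apply.

Chen et al. [2006] use this information to reduce the asymptotic variance of $\sqrt n$-consistent functionals of the marginals. The density rates of Nagler and Czado [2016] and Bos and Schmidt-Hieber [2023] for copula models do not go beyond the univariate rate. We know of no earlier result in which a copula improves the minimax exponent for the marginal densities.

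A perturbation of width $h$ that keeps a density log-concave moves its distribution function by $h^3$. Univariate data detect it when $nh^5$ is large, which gives the error $h^2=n^{-2/5}$. If the perturbation also moves the boundary of the support of $f$, it can be detected much earlier.

This happens for the Clayton copula with negative parameter, which appears in Table 4.1 of the thesis. Its density vanishes on an open set, so the regularity conditions of the thesis do not cover it. The boundary is a surface $G_1(x_1)+\dots+G_d(x_d)=1$, where $G_j$ is a transform of $F_j$. When $d=2$, this curve determines only one marginal in terms of the other. When $d\ge3$, it determines every $G_j$ up to an affine map.

Boundary estimation is well studied; see Härdle et al. [1995], Hall and Van Keilegom [2009] and Jirak et al. [2014]. The denominator $1+3\alpha$ below is the one found there for a boundary of smoothness 3 and sharpness $\alpha$. Our estimator combines minimum distance estimation [Devroye and Lugosi, 2001] with piecewise polynomial approximation, as in Chan et al. [2014]. The additional work is to separate the marginals stably from the surface, and to do so uniformly over all log-concave densities. Their tails produce a regime of their own.

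### 1.2 Rate of convergence

For a Clayton parameter $\theta\in(-1/(d-1),0)$, put $\alpha=-1/\theta-d+1>0$. Let $\alpha_*=(\sqrt{145}-1)/18\approx0.613$.

Table 1.1: Order of the minimax $L_1$ risk with log-concave marginals

| Known copula | Risk |
|---|---|
| any copula density, $d\ge2$ | at least $n^{-2/3}$ |
| best copula for the sample size $n$, $d\ge2$ | $n^{-2/3}$ |
| a fixed folded Clayton copula, $d\ge3$ | $n^{-2/3}$ * |
| Clayton, $d\ge3$, $0<\alpha\le\alpha_*$ | $n^{-3\alpha/(1+3\alpha)}$ * |
| Clayton, $d\ge3$, $\alpha_*\le\alpha\le1$ | $n^{-(4-\alpha)/(4+2\alpha)}$ * |
| Clayton, $d\ge3$, $1\le\alpha\le4/3$ | $n^{-2/(1+3\alpha)}$ * |
| Clayton, $d\ge3$, $\alpha\ge4/3$ | $n^{-2/5}$ * |
| Clayton with $\theta<0$ and $d=2$ | at least $n^{-2/5}$ |
| Gaussian, t, Frank, Gumbel, Joe, Clayton with $\theta>0$ | at least $n^{-2/5}$ |

Note: * means that the upper bound has an extra factor $\log^3n$.

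For $d\ge3$, the Clayton exponent exceeds $2/5$ exactly when $2/9<\alpha<4/3$, and it exceeds $1/2$ exactly when $1/3<\alpha<1$. Its largest value is about $0.648$. For $\alpha<2/9$, no estimator attains $n^{-2/5}$ uniformly over the marginals.

### 1.3 Outline

Sections 2 and 3 collect facts on log-concave densities and on the Clayton copula. Section 4 defines the estimator, states the theorems and proves them. Section 5 lists open questions. Three standard tools are stated in the Appendix.

## 2 Log-concave densities

### 2.1 Definitions and properties

Let $\mathcal F_{lcd}$ be the class of log-concave densities on $\mathbb R$. Let $\mathcal F_{lcd}^+$ be the subclass obtained by conditioning a log-concave variable to exceed its median. We write $F(I)$ for the mass of an interval $I$, and $|I|$ for its length. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or on the marginals. The letters $a$ and $C$ denote small and large constants of this kind.

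**Definition 2.1.** A function $H$ is *regular at level $s$* on a bounded interval $I$ if $H'$ is absolutely continuous and $H''$ has total variation $\lesssim s/|I|^2$ on $I$.

Suppose this holds, and split $I$ into cells $J$ of length $\lesssim|I|/m$. By Taylor's formula, there are quadratics $q_J$ such that

$$\sum_J\mathrm{err}_J\lesssim s/m^2,\qquad \mathrm{err}_J:=\sup_J|H-q_J|+\int_J|H'-q_J'|.\tag{2.1}$$

Now take $m$ equal cells and add at most $m$ cut points, so that each open piece carries at most a fraction $1/m$ of the variation of $H''$. This gives a piecewise quadratic $q$ with at most $2m$ pieces and

$$\sup_I|H-q|\lesssim s/m^3.\tag{2.2}$$

### 2.2 Auxiliary results

For $p$ in a compact subset of $[1,\infty)$, put $G=1-(1-F)^{1/p}$ and $g=G'$. The choice $p=1$ gives $G=F$.

**Lemma 2.2.** *Let $f\in\mathcal F_{lcd}$ and $F(I)=\mu>0$. Suppose that both half-lines beside $I$ have mass $\gtrsim\mu$. Then $f\asymp\mu/|I|$ and $g\asymp G(I)/|I|$ on $I$, and $G$ is regular at level $G(I)$. If $f\in\mathcal F_{lcd}^+$, the left half-line need only have positive mass.*

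*Proof.* Let $\varphi=\log f$. Bounding $\varphi$ by a tangent line gives $-f/(1-F)\le\varphi'\le f/F$. In $\mathcal F_{lcd}^+$, the same bound for the unconditioned density gives $\varphi'\le f$. In both cases $|\varphi'|\lesssim f/\mu$ on $I$. Integrating shows that $\varphi$ has bounded oscillation on $I$. Hence $f\asymp\mu/|I|$ and $|\varphi'|\lesssim1/|I|$. Next,

$$(\log g)'=\varphi'+(1-1/p)\,f/(1-F).$$

Both terms are monotone and of size $O(1/|I|)$. Therefore $g\asymp G(I)/|I|$, and $g'=g(\log g)'$ has variation $\lesssim G(I)/|I|^2$. □

For $\mu\in\{1/4,1/8,\dots\}$, we call $\{\mu\le F<2\mu\}$ a *left block* and $\{\mu\le1-F<2\mu\}$ a *right block*. Each has mass $\mu$ and satisfies Lemma 2.2. On a block $I$ we have $G(I)\asymp s$ and $1-G\asymp z$, where

$$(s,z)=(\mu,1)\ \text{ on a left block},\qquad(s,z)=(\mu^{1/p},\mu^{1/p})\ \text{ on a right block}.$$

**Lemma 2.3.** *For $M\ge1$, there is a piecewise quadratic $q$ with at most $M$ pieces and $\sup_{\mathbb R}|G-q|\lesssim M^{-3}$.*

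*Proof.* Let $\delta>0$. On each block with $s\ge\delta$, apply (2.2) with $m=\lceil(s/\delta)^{1/3}\rceil$. Use constants on the two remaining half-lines. The error is $O(\delta)$. Since $s$ decreases geometrically, there are $O(\delta^{-1/3})$ pieces. □

## 3 Copula models

### 3.1 Minimax risk

For a set $\mathcal C$ of copula densities, define

$$R_n(\mathcal C)=\inf_{\hat f}\ \sup_{c\in\mathcal C}\ \sup_{f_1,\dots,f_d\in\mathcal F_{lcd}}\mathbb E\|\hat f-f\|_1,$$

with $f$ as in (1.1). The infimum is over all estimators based on $n$ observations. We write $R_n(c)$ when $\mathcal C=\{c\}$, and $d_H^2(f,f^*)=\int(\sqrt f-\sqrt{f^*})^2$.

### 3.2 Clayton copula

Let $\theta\in(-1/(d-1),0)$, $p=-1/\theta$ and $\alpha=p-d+1$. The Clayton copula is $(\sum_ju_j^{1/p}-d+1)_+^p$. Whenever we work with it, we replace $X$ by $-X$. This preserves log-concavity and $L_1$ distances.

With $G_j=1-(1-F_j)^{1/p}$ and $V_j=G_j(X_j)$, we then have $P(V_j>v_j\text{ for all }j)=(1-\sum_jv_j)_+^p$. Differentiating gives

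$$f(x)=K_\alpha\,S(x)_+^{\alpha-1}\prod_{j=1}^dg_j(x_j),\qquad S(x)=1-\sum_{j=1}^dG_j(x_j).\tag{3.1}$$

Here $K_\alpha=\alpha(\alpha+1)\cdots(\alpha+d-1)$, and $t_+^{\alpha-1}=0$ for $t\le0$. Thus $(V_1,\dots,V_d,S)$ is Dirichlet$(1,\dots,1,\alpha)$; compare McNeil and Nešlehová [2009]. In particular, given $V_j=v$,

$$S/(1-v)\sim\mathrm{Beta}(\alpha,d-1).\tag{3.2}$$

## 4 Main theorems and proofs

### 4.1 Define estimators

Let $\Theta\subset(-1/(d-1),0)$ be a compact interval, possibly a single point. Let $\mathcal P$ be the set of distributions (3.1) with $\theta\in\Theta$ and log-concave marginals. Let $\mathbb P_1$ and $\mathbb P_2$ be the empirical measures of the two halves of the sample. For a class of sets $\mathcal A$, put

$$D_{\mathcal A}(Q,Q^*)=\sup_{A\in\mathcal A}\big|\sqrt{Q(A)}-\sqrt{Q^*(A)}\big|.$$

Let $\mathcal B_M$ consist of the sets $\{x:\sum_jq_j(x_j)>0\}$, where each $q_j$ is piecewise quadratic with at most $M$ pieces. Note that $\mathcal B_3$ contains all boxes. Put $D=\sup_{M\ge3}M^{-1/2}D_{\mathcal B_M}$.

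**Step 1.** Choose $\bar P\in\mathcal P$ to minimize $D(\cdot,\mathbb P_1)$, and let $\bar G_j$ be its marginal transforms. Put

$$\Omega_j=\{x:\bar G_i(x_i)\le2/3\text{ for all }i\ne j\},\qquad W_j(x)=1-\sum_{i\ne j}\bar G_i(x_i).$$

Let $\mathcal A$ consist of the sets $\{x_j\in J\}\cap\Omega_j\cap\{W_j(x)<q(x_j)\}$, where $j\le d$, $J$ is an interval and $q$ is a quadratic.

**Step 2.** Choose $\tilde P\in\mathcal P$ to minimize $D(\cdot,\mathbb P_1)+D_{\mathcal A}(\cdot,\mathbb P_2)$. The estimator is its density $\tilde f$.

Both minimizations are up to $1/n$, over a countable $L_1$-dense subset of $\mathcal P$. No bandwidth is needed.

### 4.2 Main theoretical results

Throughout, $n\ge2$.

**Theorem 4.1.** *Let $d\ge2$.*

*(a) There is an absolute constant $a>0$ such that $R_n(c)\ge an^{-2/3}$ for every copula density $c$.*

*(b) For each $n$, there is a copula density $c_n$ with $R_n(c_n)\le C_dn^{-2/3}$.*

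*(c) If $d\ge3$, there is one copula density $c^*$ with $R_n(c^*)\le C_dn^{-2/3}\log^3n$ for all $n$.*

Define $r(\alpha)=2/5$ for $\alpha\ge4/3$, and

$$r(\alpha)=\min\Big\{\frac{3\alpha}{1+3\alpha},\ \frac{4-\alpha}{4+2\alpha},\ \frac2{1+3\alpha}\Big\}\quad\text{for }0<\alpha<4/3.$$

Let $r_\Theta=r(\alpha)$ if $\Theta$ is a single point. Otherwise, let $r_\Theta=\min\{1/2,\min_{\theta\in\Theta}r(\alpha)\}$.

**Theorem 4.2.** *Let $d\ge3$, and let $\mathcal C_\Theta$ be the set of Clayton copula densities with $\theta\in\Theta$. With constants depending only on $d$ and $\Theta$,*

$$n^{-r_\Theta}\lesssim R_n(\mathcal C_\Theta)\lesssim n^{-r_\Theta}\log^3n.$$

*The estimator $\tilde f$ attains the upper bound.*

The marginals of $\tilde f$ are log-concave and satisfy the same upper bound. The next theorem describes when this gain is impossible.

**Theorem 4.3.** *Let $d\ge2$.*

*(a) Suppose that, for all $u,u'$ in some nondegenerate interval,*

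$$d_H^2\big(c(u,\cdot),c(u',\cdot)\big)\le L|u-u'|^\gamma\tag{4.1}$$

*with $0<\gamma\le4/3$. Then $R_n(c)\gtrsim n^{-2/(1+3\gamma)}$, with a constant depending on $c$. In particular, $\gamma=4/3$ gives $n^{-2/5}$.*

*(b) If $d=2$, then $R_n(c)\gtrsim n^{-2/5}$ for each Clayton copula with $-1<\theta<0$.*

*(c) Consider an estimator of the form (1.1), with any estimated copula density, whose first marginal is computed from the first coordinates alone. Under every copula, its maximal risk over the marginals is $\gtrsim n^{-2/5}$.*

**Remark 4.4.** Condition (4.1) holds with exponent 2, and hence with $4/3$, for the other families used in the thesis.

- For nonsingular Gaussian and t copulas, the conditional laws are fixed transforms of a smooth location-scale family.
- For Gumbel, Joe, positive Frank and positive Clayton copulas, the coordinates are independent given a frailty [Marshall and Olkin, 1988]. Given $U_1=u$, the frailty has law proportional to $ye^{-y\phi(u)}\nu(dy)$, where $\nu$ is its unconditional law and $\phi$ is the generator. This is a regular exponential family, and the data processing inequality gives (4.1).
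- The bivariate Frank density with negative parameter is smooth and bounded away from zero.

### 4.3 Lower bounds

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals 1 on $[1/3,2/3]$. Take $0<y<y'\le2y$ with $y'<1$ and $y'-y\asymp y$. Put $\mu=y^2$, and split $[y,y']$ into $m$ cells $J_k$ of length $h$. For $\omega\in\{0,1\}^m$, let

$$F_\omega(x)=x^2+\sum_{k=1}^m\omega_k\kappa_k\frac{h^3}y\,\chi\Big(\frac{x-y}h-k+1\Big),\qquad0\le x\le1.$$

On $[y,y']$, the perturbation changes the density and its first two derivatives by $O(\kappa_ky)$, $O(\kappa_k)$ and $O(\kappa_k/y)$. So there is an absolute $\kappa_0>0$ such that $F_\omega'$ is positive on $(0,1)$ and satisfies $F_\omega'F_\omega'''\le(F_\omega'')^2$ whenever $0\le\kappa_k\le\kappa_0$. It is then a log-concave density.

Let $f_\omega$ be the joint density with first marginal $F_\omega$ and uniform other marginals. On the strip $A_k=\{x_1\in J_k\}$, it depends on $\omega$ only through $\omega_k$. If $\omega$ and $\omega'$ differ only in place $k$, comparing first marginals gives

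$$\int_{A_k}|f_\omega-f_{\omega'}|\gtrsim\kappa_k\mu m^{-3}.\tag{4.2}$$

If (4.1) holds on $[y^2,y'^2]$, changing the marginal and the conditional density in turn gives

$$d_H^2(f_\omega,f_{\omega'})\lesssim\kappa_k^2\mu m^{-5}+(\mu/m)(\kappa_k\mu m^{-3})^\gamma.\tag{4.3}$$

*Proof of Theorem 4.1(a).* Take $y=1/4$, $y'=1/2$ and $m=\lceil n^{1/3}\rceil$. Let $t_k(\kappa_k)$ be the left side of (4.2). It is a continuous function of $\kappa_k$. This is clear when $c$ is continuous on $[0,1]^d$. In general, approximate $c$ in $L_1$ by continuous functions and use that (1.1) is an $L_1$ isometry in $c$.

We have $t_k(0)=0$ and $t_k(\kappa_0)\ge a/n$, for an absolute $a\le1$. Choose $\kappa_k$ such that $t_k(\kappa_k)=a/n$. Since $d_H^2$ is at most the $L_1$ distance, Lemma A.1 gives $R_n(c)\ge am/(16n)$. □

*Proof of Theorem 4.3.* (a) Fix $[y^2,y'^2]$ inside the given interval. Take $m=\lceil n^{1/(1+3\gamma)}\rceil$, and let all $\kappa_k$ equal a small constant $\kappa$. Since $1+3\gamma\le5$, the distance in (4.3) is at most $1/n$. Lemma A.1 and (4.2) give a risk $\gtrsim m^{-2}$.

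(b) On $[0,1]$, put

$$T_\omega(x)=x+\kappa m^{-3}\sum_{k=1}^m\omega_k\chi(3mx-m-k+1),\qquad G_1=T_\omega,\qquad G_2(x)=1-T_\omega(1-x).$$

The marginal densities $p(1-G_j)^\alpha g_j$ differ from $p(1-x)^\alpha$ only on $[1/3,2/3]$, and by $O(\kappa)$ in $C^2$. The logarithm of $p(1-x)^\alpha$ has second derivative at most $-\alpha$. So they are log-concave for small $\kappa$. The joint density is

$$K_\alpha\{T_\omega(1-x_2)-T_\omega(x_1)\}_+^{\alpha-1}\,T_\omega'(x_1)\,T_\omega'(1-x_2).$$

Changing $\omega_k$ multiplies it by $1+O(\kappa m^{-2})$. It has no effect unless $x_1$ or $1-x_2$ lies in the $k$th cell. Hence $d_H^2\lesssim\kappa^2m^{-5}$. The $L_1$ distance on the $k$th strip is $\gtrsim\kappa m^{-3}$, as the first marginal shows. Apply Lemma A.1 with $m=\lceil n^{1/5}\rceil$.

(c) The loss is at least $\|\hat f_1-f_1\|_1$, whose law does not depend on the copula. The proof of (a), for the independence copula, bounds its maximal expectation from below. □

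*Proof of the lower bound in Theorem 4.2.* Fix $\theta\in\Theta$ and put $\gamma=\min(\alpha,4/3)$. Given $V_1=v$, the density of $(V_2,\dots,V_d)$ is proportional to $(1-v)^{1-p}(1-v-\sum_{i\ge2}v_i)_+^{\alpha-1}$. For $v,v'\le1/2$ with $|v-v'|=t$, the squared Hellinger distance between these densities is

$$\lesssim t^2+t^\alpha+t^2\int_t^1w^{\alpha-3}\,dw\lesssim t^\gamma.$$

Thus (4.1) holds on $(0,1/4]$. We use $y'=2y\le1/2$ and a small constant $\kappa$.

On the middle third of $J_k$, changing $\omega_k$ moves $G_1$ by $\gtrsim\kappa\mu m^{-3}$. By (3.2), the set where just one of the two densities vanishes shows that

$$\int_{A_k}|f_\omega-f_{\omega'}|\gtrsim(\mu/m)(\kappa\mu m^{-3})^\alpha.\tag{4.4}$$

We make two choices, and in each the distance in (4.3) is at most $1/n$.

- Take $\mu\asymp1$ and $m\asymp n^{1/(1+3\gamma)}$. By (4.2) and (4.4), the risk is $\gtrsim m^{-2}+m^{-3\alpha}$.
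- If $\alpha<4/3$, take $\mu\asymp n^{-(4-3\alpha)/(4+2\alpha)}$ and $m\asymp n^{\alpha/(4+2\alpha)}$. Then $\mu m^{-5}\asymp\mu^{1+\alpha}m^{-1-3\alpha}\asymp1/n$. By (4.2), the risk is $\gtrsim\mu m^{-2}\asymp n^{-(4-\alpha)/(4+2\alpha)}$.

Together these give $n^{-r(\alpha)}$.

If $\Theta$ is not a point, take $X=V$, whose Beta$(1,p)$ marginals are log-concave. This is a regular exponential family in $\alpha$, and $P(V_1>1/2)=2^{-p}$. Two values of $\alpha$ at distance $a/\sqrt n$ give the bound $n^{-1/2}$, by Lemma A.1 with $m=1$. □

### 4.4 Upper bound for the Clayton copula

Constants in this section depend only on $d$ and $\Theta$, and we may assume that $n$ is large. Let $P$ be the true distribution. Bars and tildes mark quantities that belong to $\bar P$ and $\tilde P$.

The class $\mathcal B_M$ picks out at most $(N+1)^{CM}$ subsets of $N$ points. Indeed, there are at most $(N+1)^{dM}$ ways to place the breakpoints, after which the sets are half-spaces in $3dM$ features. Similarly, $\mathcal A$ picks out at most $(N+1)^C$ subsets.

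Apply Lemma A.2 to each $\mathcal B_M$ with failure probability $2^{-M}/n$. Apply it also to $\mathcal A$, conditionally on the first half of the sample. With probability at least $1-2/n$, we get

$$D(P,\mathbb P_1)+D_{\mathcal A}(P,\mathbb P_2)\lesssim\sqrt{\log n/n}.$$

Put $\eta=C_0\log n/n$ with $C_0$ large. By the definition of the estimators, any two distributions $Q,Q^*$ among $P,\bar P,\tilde P$ then satisfy

$$D_{\rm boxes}(Q,Q^*)\le\sqrt\eta,\qquad D_{\mathcal B_M}(Q,Q^*)\le\sqrt{M\eta}\ \ (M\ge3),\qquad D_{\mathcal A}(P,\tilde P)\le\sqrt\eta.\tag{4.5}$$

The rest of the argument is deterministic and assumes (4.5). Put $\zeta=0$ if $\Theta$ is a point, and $\zeta=\sqrt\eta$ otherwise. We call a block of $F_j$ *central* if $\mu\ge16\eta$. The other blocks have total mass $O(\eta)$.

**Lemma 4.5.** *The following hold for the pair $(P,\tilde P)$, and likewise for the other pairs.*

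*(i) $|p-\tilde p|\lesssim\zeta$.*

*(ii) Where $G_j\le31/32$, we have $|G_j-\tilde G_j|\lesssim\sqrt{\eta F_j}+\eta+\zeta$.*

*(iii) On a central block $I$, we have $\tilde f_j\asymp f_j$, $\tilde g_j\asymp g_j$ and $1-\tilde G_j\asymp z$. The functions $\tilde F_j$ and $\tilde G_j$ are regular there at levels $\mu$ and $s$.*

*(iv) On a central block $I$,*

$$\sup_I\frac{|G_j-\tilde G_j|}z\lesssim\sqrt{\eta/\mu}+\zeta\log\frac1\mu,\qquad\int_I\Big|1-\frac{\tilde g_j}{g_j}\Big|f_j\lesssim\mu^{3/5}\eta^{2/5}+\zeta\mu\log\frac1\mu.$$

*Proof.* The $P$-probability that $X_1$ and $X_2$ both exceed their medians is $(2^{1-1/p}-1)^p$. Since copulas are Lipschitz, (4.5) shows that replacing $p$ by $\tilde p$ changes this number by $O(\sqrt\eta)$. Its logarithm is $p\,k(1/p)$, where $k(x)=\log(2^{1-x}-1)$. Since $k(0)=0$ and $k''<0$, the derivative in $p$ does not vanish. This proves (i). Part (ii) follows from $|F_j-\tilde F_j|\le2\sqrt{\eta F_j}+\eta$.

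An interval of $F_j$-mass at least $16\eta$ has its $\tilde F_j$-mass within a factor 2 of that. So Lemma 2.2 applies to $\tilde F_j$ on $I$. Since $\zeta\log n\to0$, (iii) follows.

For (iv), split $I$ into $m=\lceil(\mu/\eta)^{1/5}\rceil$ equal cells. By (4.5), the oscillation of $F_j-\tilde F_j$ on a cell is $\lesssim\sqrt{\eta\mu/m}$. The total variation of a quadratic is at most twice its oscillation. Hence (2.1) gives

$$\int_I|f_j-\tilde f_j|\lesssim\mu/m^2+\sqrt{m\eta\mu}\lesssim\mu^{3/5}\eta^{2/5}.$$

Also, $|\log(1-\tilde F_j)-\log(1-F_j)|\lesssim\sqrt{\eta/\mu}$ on $I$. Substituting into $1-G_j=(1-F_j)^{1/p}$ and $g_j=p^{-1}(1-F_j)^{1/p-1}f_j$ proves (iv). □

By (i), $t^\alpha\asymp t^{\bar\alpha}\asymp t^{\tilde\alpha}$ whenever $t$ lies between a fixed negative power of $n$ and a constant. We use this without further comment. Put

$$M=\lceil\eta^{-1/(1+3\alpha)}\rceil,\qquad\delta=M^{-3},\qquad\epsilon=\delta^\alpha\asymp M\eta.$$

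The next lemma is a stability result for Pexider's functional equation. It needs $d\ge3$.

**Lemma 4.6.** *There are numbers $\lambda=1+o(1)$ and $b_1,\dots,b_d$ with $\lambda+\sum_jb_j=1$ such that the functions*

$$e_j(v)=\bar G_j(G_j^{-1}(v))-\lambda v-b_j$$

*satisfy $\int_0^{3/4}|e_j|^\alpha\lesssim\epsilon$. The same holds with $\tilde G_j$ and $\tilde\alpha$ in place of $G_j$ and $\alpha$, for some $\tilde\lambda$ and $\tilde b_j$.*

*Proof.* We use only (4.5) for the pair $(P,\bar P)$, so the proof also applies to $(\tilde P,\bar P)$.

By Lemma 2.3, some $A\in\mathcal B_M$ satisfies $\{S<-C\delta\}\subset A\subset\{S<0\}$. Since $P(A)=0$, (4.5) gives the first of the bounds

$$\bar P(S<-C\delta)\le M\eta,\qquad P(\bar S<-C\delta)\le M\eta.\tag{4.6}$$

The second follows by symmetry.

Let $T_j=\bar G_j\circ G_j^{-1}$. By Lemma 4.5, $T_j(v)-v=o(1)$ uniformly on $(0,31/32]$, and $T_j'\asymp1$ on $[32\eta,31/32]$. On $\Sigma=\{v\in(0,15/16]^d:\sum_jv_j=1\}$, put $\Gamma(v)=\sum_jT_j(v_j)-1$. We claim that

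$$\int_\Sigma|\Gamma|^\alpha\lesssim\epsilon.\tag{4.7}$$

Points with a coordinate below $32\eta$ contribute $O(\eta)$. For any fixed $C'$, points with $|\Gamma|\le C'\delta$ contribute $O(\epsilon)$. Take $C'$ large. Among the remaining points, it suffices by symmetry to treat those whose largest coordinate is $v_1$.

Replace $v_1$ by $v_1+t$, with $t$ small. Then

$$S=-t,\qquad\bar S=-\Gamma(v)-\{T_1(v_1+t)-T_1(v_1)\},$$

and the term in braces is $t$ times a number of order one. There are two cases.

- Suppose $\Gamma>0$. For $-a\Gamma<t<0$, we have $\bar S<-C\delta$. The $P$-density integrates to $\gtrsim\Gamma^\alpha$ over these $t$.
- Suppose $\Gamma<0$. For $a|\Gamma|/2<t<a|\Gamma|$, we have $S<-C\delta$ and $\bar S\asymp|\Gamma|$. In the coordinates $v$, the $\bar P$-density is $K_{\bar\alpha}\bar S^{\bar\alpha-1}\prod_jT_j'$. It integrates to $\gtrsim|\Gamma|^\alpha$ over these $t$.

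Integrating over $v_2,\dots,v_d$ and using (4.6) proves (4.7).

Next, let $0<v<v+2t<3/4$, $w\in[1/16,1/8]$ and $v_4,\dots,v_d\in(0,1/(16d))$. Write $\Gamma[v_1,v_2]$ for the value of $\Gamma$ when $v_3$ is chosen to make the coordinates sum to one. Then

$$\begin{aligned}T_1(v+2t)-2T_1(v+t)+T_1(v)={}&\Gamma[v+2t,w]-\Gamma[v+t,w+t]\\&-\Gamma[v+t,w]+\Gamma[v,w+t],\end{aligned}$$

and all four points lie in $\Sigma$. Fix $t$, and integrate the $\alpha$th power of the absolute value over the other variables. By (4.7) and Lemma A.3, there are affine functions $\ell_j(v)=\lambda_jv+b_j$ with $\int_0^{3/4}|T_j-\ell_j|^\alpha\lesssim\epsilon$.

By (4.7) again, the affine function $\sum_j\ell_j(v_j)-1$ has $L_\alpha$ quasi-norm $O(\delta)$ on $\Sigma\cap(0,3/4)^d$. Affine functions form a finite-dimensional space, so it is $O(\delta)$ on the whole simplex. Evaluating at the vertices gives $\lambda_i=1-\sum_jb_j+O(\delta)$ for every $i$. Take $\lambda=1-\sum_jb_j$. Finally, $\lambda=1+o(1)$ because $T_j(v)-v=o(1)$. □

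Put $B_j=\lambda G_j+b_j$, $\tilde B_j=\tilde\lambda\tilde G_j+\tilde b_j$ and $\Delta_j=B_j-\tilde B_j$. Since $1-\sum_jB_j=\lambda S$, and likewise with tildes,

$$\tilde\lambda\tilde S-\lambda S=\sum_j\Delta_j(x_j).\tag{4.8}$$

**Lemma 4.7.** *Split a central block of $F_j$ into $m$ cells $J$ of equal length, and put $\tau=\{(\epsilon s+m\eta)/\mu\}^{1/\alpha}$. If $\tau$ is below a sufficiently small constant, then*

$$\sum_J\Big\{\sup_J|\Delta_j|+\int_J|\Delta_j'|\Big\}\lesssim s/m^2+mz\tau.$$

*Proof.* On the support of $P$, the set $\Omega_j$ contains $\{\max_{i\ne j}V_i\le0.6\}$ and is contained in $\{\max_{i\ne j}V_i\le3/4\}$. On $\Omega_j$,

$$W_j-B_j(X_j)=\lambda S-e,\qquad e=\sum_{i\ne j}e_i(V_i).$$

Let $N=\Omega_j\cap\{|e|>S/4\}$. Then $0<W_j-B_j(X_j)\le2S$ on $\Omega_j\setminus N$.

Since $d\ge3$, the joint density of $(V_j,V_i,S)$ is at most $CS^{\alpha-1}$. So, for every interval $J'$,

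$$P(N,\,X_j\in J')\lesssim G_j(J')\sum_{i\ne j}\int_0^{3/4}|e_i|^\alpha\lesssim\epsilon\,G_j(J').$$

Given $V_j$ and $S$, the other $d-1\ge2$ coordinates are uniform on a simplex. Hence they are all at most $0.6$ with probability bounded away from zero.

Let $J'$ be a subinterval of a cell $J$ with $|J'|=|J|/16$. Let $A\in\mathcal A$ be the set determined by $j$, $J'$ and a quadratic $q$. For $t>0$, the preceding facts and (3.2) give

$$q\le B_j\text{ on }J'\ \Longrightarrow\ P(A)\le C\epsilon s/m,$$

$$q\ge B_j+t\text{ on }J'\ \Longrightarrow\ P(A)\ge a\frac\mu m\min(1,t/z)^\alpha-C\epsilon s/m.$$

The same implications hold for $\tilde P$, $\tilde B_j$ and $\tilde\alpha$. By (4.5), $P(A)\le2\tilde P(A)+2\eta$, and conversely. Therefore, if $B_j+t\le q\le\tilde B_j$ on $J'$, or $\tilde B_j+t\le q\le B_j$ on $J'$, then $\min(1,t/z)\lesssim\tau$. Since $\tau$ is small, this means $t\lesssim z\tau$.

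Now let $q_J$ and $\tilde q_J$ approximate $B_j$ and $\tilde B_j$ as in (2.1), and let $\mathrm{err}_J$ be the sum of the two errors. Put $h=\sup_J|q_J-\tilde q_J|$. Markov's inequality for quadratics gives $|(q_J-\tilde q_J)'|\le8h/|J|$. So on some $J'$ as above, one of the two quadratics exceeds the other by at least $h/2$.

Take $q$ to be the larger one minus $\mathrm{err}_J$. The previous paragraph shows that $h/2-2\,\mathrm{err}_J\lesssim z\tau$. Hence

$$\sup_J|\Delta_j|+\int_J|\Delta_j'|\lesssim\mathrm{err}_J+z\tau.$$

Summing over $J$ and using (2.1) completes the proof. □

*Proof of the upper bound in Theorem 4.2.* Put $\rho=\eta^{r(\alpha)}$. It suffices to show that (4.5) implies

$$\|\tilde f-f\|_1\lesssim(\rho+\zeta)\log^2n.\tag{4.9}$$

Expectations below are over a new observation from $P$. We have $\|\tilde f-f\|_1=2\mathbb E(1-\tilde f/f)_+$ and

$$\frac{\tilde f}f=\frac{K_{\tilde\alpha}}{K_\alpha}\,S^{\tilde\alpha-\alpha}\Big(\frac{\tilde S}S\Big)_+^{\tilde\alpha-1}\prod_j\frac{\tilde g_j}{g_j}.$$

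For $y_i\ge0$, we have $(1-\prod_iy_i)_+\le\sum_i(1-y_i)_+$. Also, $\mathbb E|\log S|\lesssim1$. Therefore

$$\|\tilde f-f\|_1\lesssim\zeta+\sum_j\mathbb E(1-\tilde g_j/g_j)_++\mathbb E\min(1,|\tilde S/S-1|).\tag{4.10}$$

Suppose first that $\alpha\ge4/3$. By (3.2), $\mathbb E\{(1-V_j)/S\mid V_j\}\lesssim1$. Sum the two bounds of Lemma 4.5(iv) over the central blocks. This bounds (4.10) by $C(\eta^{2/5}+\zeta)$.

From now on, let $\alpha<4/3$. Note that $\epsilon+M^{-2}\lesssim\rho$.

(i) *Choice of cells.* Let $\mu_0$ be the largest power of $1/2$ not exceeding $\min\{\eta^{(4-3\alpha)/(4+2\alpha)},1/(4d)\}$. Then

$$\sqrt{\eta\mu_0}\le\mu_0^{3/5}\eta^{2/5}\le\eta^{(4-\alpha)/(4+2\alpha)}\le\rho.\tag{4.11}$$

We call a block *inner* if it is a left block with $\mu\ge\mu_0$, or a right block with $\mu\ge C_1\epsilon$, where $C_1$ is a large constant. There are $O(\log n)$ inner blocks, and all are central.

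On an inner right block, take $m=\lceil(\mu/\epsilon)^{1/(3\alpha)}\rceil\le M$. Then $\tau\lesssim(\epsilon/\mu)^{1/\alpha}\asymp m^{-3}$, which is small for large $C_1$. Moreover,

$$\mu/m^2\le\mu(\epsilon/\mu)^{2/(3\alpha)}\le\max(\epsilon,M^{-2}).$$

On an inner left block, take $m=\lceil(\mu^{1+\alpha}/\eta)^{1/(1+3\alpha)}\rceil$. Then $M\mu\lesssim m\le M$, and $m\to\infty$ uniformly. So $\epsilon s\lesssim m\eta$ and $\tau\asymp\mu/m^3=o(1)$. Moreover,

$$\mu/m^2\le\eta^{2/(1+3\alpha)}\mu^{(\alpha-1)/(1+3\alpha)}.$$

The right side is monotone in $\mu$. It equals $\eta^{2/(1+3\alpha)}$ at $\mu=1$, and it is of order $\eta^{(4-\alpha)/(4+2\alpha)}$ at $\mu=\mu_0$.

In both cases, $z\tau\lesssim s/m^3$ and $\mu(s/(zm^3))^\alpha\lesssim\epsilon$. Put $\beta=\min(\alpha,1)$. By Lemma 4.7, every inner block satisfies

$$\sum_J\Big\{\sup_J|\Delta_j|+\int_J|\Delta_j'|\Big\}\lesssim\frac s{m^2},\qquad\frac\mu{m^2}\lesssim\rho,\qquad\mu\Big(\frac s{zm^3}\Big)^\beta\lesssim\rho.\tag{4.12}$$

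(ii) *The affine constants.* On the half-line $\{F_j\le\mu_0\}$, Lemma 4.5(ii) and (4.11) give

$$\Delta_j=(\lambda-\tilde\lambda)G_j+b_j-\tilde b_j+O(\rho+\zeta).$$

At its endpoint, $|\Delta_j|\lesssim\rho$ by (4.12). There $G_j$ takes a value $s_0\le1/(4d)$ that does not depend on $j$. Sum over $j$ and use $\sum_j(b_j-\tilde b_j)=\tilde\lambda-\lambda$. This gives $(\lambda-\tilde\lambda)(ds_0-1)=O(\rho+\zeta)$. Hence

$$|\lambda-\tilde\lambda|+\sup_{\{F_j\le\mu_0\}}|\Delta_j|\lesssim\rho+\zeta.\tag{4.13}$$

(iii) *The marginal terms in (4.10).* We have $\tilde\lambda(g_j-\tilde g_j)=\Delta_j'+(\tilde\lambda-\lambda)g_j$, and $f_j/g_j\asymp\mu/s$ on a block. By (4.12) and (4.13), an inner block contributes $\lesssim\rho+\mu(\rho+\zeta)$. By Lemma 4.5(iv) and (4.11), the other central left blocks together contribute $\lesssim\rho+\zeta$. All remaining blocks have total mass $O(\epsilon)$. So the marginal terms are $\lesssim(\rho+\zeta)\log n$.

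(iv) *The last term in (4.10).* By (4.8) and (4.13), this term is

$$\lesssim\rho+\zeta+\sum_j\mathbb E\min\{1,|\Delta_j(X_j)|/S\}.$$

By (3.2), $P(S<t\mid V_j=v)\lesssim\{t/(1-v)\}^\beta$. Therefore

$$\mathbb E\{\min(1,t/S)\mid V_j=v\}=\int_0^1P(S<t/y\mid V_j=v)\,dy\lesssim\eta+\Big(\frac t{1-v}\Big)^\beta\log n.$$

The cells of an inner block $I$ have mass $\asymp\mu/m$. Jensen's inequality over these cells and (4.12) give

$$\int_I(|\Delta_j|/z)^\beta f_j\lesssim\mu\{s/(zm^3)\}^\beta\lesssim\rho.$$

On $\{F_j\le\mu_0\}$, the corresponding integral is $\lesssim\mu_0(\rho+\zeta)^\beta$ by (4.13). This is at most $\rho+\zeta$, because $\mu_0\le\rho^{1-\beta}$. For $\alpha\ge1$ that inequality is trivial, and for $\alpha<1$ it follows from $4-3\alpha\ge(4-\alpha)(1-\alpha)$. The remaining right tail has mass $O(\epsilon)$.

Summing over the blocks proves (4.9). □

### 4.5 Copulas that attain $n^{-2/3}$

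*Proof of Theorem 4.1(c).* Take $\alpha=2/3$, that is, $\theta=-3/(3d-1)$.

We first estimate (3.1) when the marginals lie in $\mathcal F_{lcd}^+$, restricting $\mathcal P$ accordingly. In steps (i)–(iv) above, take $\mu_0=16\eta$, and replace the inner left blocks by the single interval $\{16\eta\le F_j<1/2\}$. By the last sentence of Lemma 2.2, both $G_j$ and $\tilde G_j$ are regular on it, and it can be treated as a block with $\mu\asymp s\asymp z\asymp1$. Take $m=M$ there. Then (4.12) and (4.13) hold with $\rho=\eta^{2/3}\asymp\epsilon\asymp M^{-2}$ and $\zeta=0$. The left tail now has mass $O(\eta)$ and can be discarded. Thus the error is $\lesssim n^{-2/3}\log^3n$ with probability at least $1-2/n$.

Let $U$ have this Clayton copula. Let $U^*$ equal $U/2$ or $(1,\dots,1)-U/2$ according to an independent fair coin, and let $c^*$ be its density. This is a copula density. Given the coin, either $X$ or $-X$ has the form (3.1) with marginals in $\mathcal F_{lcd}^+$. If the coins were observed, we could therefore estimate both halves of $f$ at the stated rate.

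Guess each coin by whether the sum of the $d$ ranks of the observation exceeds $dn/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside an event of probability $O(n^{-2})$, a wrong guess requires

$$\sum_j|U_j^*-1/2|\le d\sqrt{\log n/n}.$$

The density $c^*$ is bounded near the center of the cube. Since $d\ge3$, the probability of any wrong guess is $O(n^{-1/2}\log^{3/2}n)$.

Run this procedure separately on three thirds of the sample, and return a member of the pair of estimates that are closest in $L_1$. If at least two runs succeed, the error is at most three times their error bound. Two runs fail with probability $O(n^{-1}\log^3n)$, and the loss is at most 2. □

*Proof of Theorem 4.1(b).* We may assume that $n$ is large. For each power $\mu$ of $1/2$ in $[n^{-2/3},1/4]$, split $[\mu,2\mu]$ and $[1-2\mu,1-\mu]$ into $m=2\lceil(n\mu)^{1/3}\rceil$ equal parts. This gives a grid $0=t_0<\dots<t_L=1$ with $L\lesssim n^{1/3}$. The widths $w_i=t_i-t_{i-1}$ satisfy $nw_i\gtrsim n^{2/9}$, and $w_1=w_L\asymp n^{-2/3}$. Define

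$$c_n=\sum_{i=1}^Lw_i^{1-d}\,1_{(t_{i-1},t_i]^d}.$$

We first locate the quantiles $F_j^{-1}(t_i)$. Call $k$ a *cut* if the same $k$ observations are the smallest in every coordinate. The number $N_i$ of observations in the first $i$ cubes is a cut. For $0<i<L$, let $K_i$ be the cut nearest to $nt_i$.

By Bernstein's inequality, with probability $1-O(1/n)$, all grid points satisfy

$$|N_i-nt_i|\lesssim\sqrt{n\mu\log n}=o\big((n\mu)^{2/3}\big),$$

where $\mu\asymp\min(t_i,1-t_i)$. This is negligible compared with the expected counts of the two adjacent cubes.

Within a cube, the coordinates are independent. If it holds $N$ observations, its $k$th position is a cut with probability at most $\binom Nk^{-1}$. The sum of these probabilities over $10\le k\le N-10$ is $O(N^{-10})$. Hence, with probability $1-O(1/n)$, we have $|K_i-N_i|<10$ for all $i$.

Let $\hat x_{ij}$ be the $K_i$th order statistic of coordinate $j$, and put $\xi_{ij}=|F_j(\hat x_{ij})-t_i|$. On the event above, $\xi_{ij}$ is at most the distance between the tenth uniform order statistics on either side of $t_i$. That distance has mean $O(1/n)$. With probability $1-O(1/n)$, it is also $O(\log n/n)$ for all $i,j$. We work on the intersection of these events.

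Group the $m$ parts of each dyadic interval into consecutive pairs. On $J=(\hat x_{i-1,j},\hat x_{i+1,j}]$ for such a pair, let $\hat f_j$ be the derivative of the quadratic through the points $(\hat x_{lj},t_l)$, $l=i-1,i,i+1$. Apply Lemma 2.2, with $p=1$, to the union of the intervals $J$ from one dyadic interval. It shows that all gaps between the nodes there have comparable lengths. Comparing the interpolant with the quadratic in (2.1) gives

$$\int_J|\hat f_j-f_j|\lesssim\mathrm{err}_J+\xi_{i-1,j}+\xi_{ij}+\xi_{i+1,j}.$$

Put $h_{ij}=w_i^{-1}f_j1\{t_{i-1}<F_j\le t_i\}$ and $\hat h_{ij}=w_i^{-1}\hat f_j1_{(\hat x_{i-1,j},\hat x_{ij}]}$. Both have bounded $L_1$ norm, and $f=\sum_iw_i\prod_jh_{ij}$. Define $\hat f=\sum_{i=2}^{L-1}w_i\prod_j\hat h_{ij}$. Changing one factor at a time gives

$$\|\hat f-f\|_1\lesssim w_1+w_L+\sum_\mu\frac\mu{m^2}+\sum_{i,j}\xi_{ij}.$$

On our event, the expectation of the right side is $\lesssim n^{-2/3}(1+\sum_\mu\mu^{1/3})+L/n\lesssim n^{-2/3}$.

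Finally, replace $\hat f$ by 0 if it is undefined or has $L_1$ norm above 2. This does not increase the loss and makes it at most 3. The exceptional event therefore contributes $O(1/n)$. □

## 5 Further research

The logarithmic factors in Theorems 4.1(c) and 4.2 have not been optimized. We have not shown that a single copula attains $n^{-2/3}$ in dimension two. Also, the estimator of Section 4.1 is a theoretical construction, and we give no efficient algorithm for it. By Theorem 4.3(c), any practical method that beats $n^{-2/5}$ must use the other coordinates when it fits a marginal.

## A Appendix: Lemmas

**Lemma A.1** (Assouad; see Tsybakov [2009], Chapter 2). *Let $f_\omega$, $\omega\in\{0,1\}^m$, be densities, and let $A_1,\dots,A_m$ be disjoint sets. Suppose that $d_H^2(f_\omega,f_{\omega'})\le1/n$ and $\int_{A_k}|f_\omega-f_{\omega'}|\ge t$ whenever $\omega$ and $\omega'$ differ only in place $k$. Then every estimator satisfies $\max_\omega\mathbb E_\omega\|\hat f-f_\omega\|_1\ge mt/16$.*

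*Proof.* For such a pair, the minimum of the two sample densities has integral at least $\frac12(1-\frac1{2n})^{2n}\ge\frac18$. So the loss on $A_k$, averaged over $\omega$, has expectation at least $t/16$. Sum over $k$. □

**Lemma A.2** (Vapnik–Chervonenkis; Boucheron et al. [2005], Theorem 5.1). *Suppose that a class $\mathcal A$ picks out at most $\mathcal S$ subsets of any $2N$ points. Let $\mathbb P$ be the empirical measure of $N$ independent observations from $P$. With probability at least $1-u$, all $A\in\mathcal A$ satisfy*

$$\big|\sqrt{P(A)}-\sqrt{\mathbb P(A)}\big|\le\frac{|P(A)-\mathbb P(A)|}{\sqrt{\max\{P(A),\mathbb P(A)\}}}\le2\sqrt{\frac{\log(8\mathcal S/u)}N},$$

*where $0/0=0$.*

**Lemma A.3** (Whitney's inequality). *Let $T$ be bounded and measurable on $(0,3/4)$. Suppose that, for every $0<t<3/8$,*

$$\int_0^{3/4-2t}|T(v+2t)-2T(v+t)+T(v)|^\alpha\,dv\le\delta^\alpha.$$

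*Then $\int_0^{3/4}|T-\ell|^\alpha\le C\delta^\alpha$ for some affine $\ell$. The constant is uniform for $\alpha$ in compact subsets of $(0,\infty)$.*

*Proof.* For a fixed exponent below 1, this is the theorem of Storozhenko [1977]. Apply it with a fixed exponent $\alpha_0<1$ below the given compact set, which Hölder's inequality permits. Then $e=T-\ell$ satisfies $|e|\le C\delta$ outside a set of measure $1/100$.

For each $v$, consider steps $t$ with $|t|<3/16$ towards the farther endpoint. On a set of such $t$ of measure at least $1/8$, both $|e(v+t)|$ and $|e(v+2t)|$ are at most $C\delta$. For these $t$,

$$|e(v)|\le|T(v+2t)-2T(v+t)+T(v)|+3C\delta.$$

Raise this to the power $\alpha$, and integrate over $t$ and $v$. □
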